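# When Density Ratios Certify a Bijective Causal Mechanism: The Threshold of $n+2$ Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-domain causal discovery under bijective generation mechanisms (BGM) rests on a necessary condition: if one diffeomorphism carries a variable $A$ to a variable $B$ in all $m$ domains, then their normalized vectors of densities have the same laws. Jalaldoust, Salehkaleybar and Kiyavash conjectured that this condition is also sufficient. We show that the conjecture is false for every dimension $n$ and every $m\ge2$, and we determine how many domains make it generically true. For smooth variables on $\mathbb R^n$ whose vector of log-density ratios diverges in the tails, there are three regimes. The conjecture fails for every $A$ if $m\le n-1$. It holds on one open set and fails on another if $m\in\{n,n+1\}$. It holds for almost every $A$, with no genericity assumption on $B$, if $m\ge n+2$. In the last regime the associated independence test is generically exact: passing it implies that a smooth bijective mechanism exists.

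## 1 Introduction

Observations from a single distribution do not usually reveal which of two variables causes the other. Observations from several domains can do so if the causal mechanism stays fixed while the noise distribution changes. A flexible model of this kind is the BGM of Nasr-Esfahany et al. (2023), in which $Y=f(X,E)$ and each $f(x,\cdot)$ is a diffeomorphism. Jalaldoust et al. (2025) showed that such a model exists exactly when any two conditionals of $Y$ are *similar*, meaning that one diffeomorphism matches them in all domains at once. Since one cannot search over diffeomorphisms, they test a consequence of similarity that involves only density ratios. In a footnote, they conjecture that this consequence is equivalent to similarity. The conjecture determines what passing their test says about the data.

Several lines of work bear on this question. Montagna (2025) and Montagna and Locatello (2026) identify the graph from three domains under variability and faithfulness conditions. Botvinick-Greenhouse and Yang (2026) recover a transport map from its action on finitely many densities. These results assume that the invertible model exists, whereas the conjecture is about its existence. The hypothesis of the conjecture is equivalence of experiments in the sense of Blackwell (1953). It yields Markov kernels in both directions, and measurable maps under a non-atomicity condition (see Wang and Zhang, 2023), but it gives no regularity. For one domain, the smooth problem is the subject of Moser's theorem (1965). For two domains on a closed surface, Izosimov et al. (2016) classify the generic case by measured Reeb graphs. The law of a function does not determine this graph (Donnelly et al., 2021), and Proposition 2 adapts that known obstruction. The closest positive result is the $C^\infty$ normalization theory of Gaffney and Wilson (1983), in which two maps with the same image differ by a diffeomorphism under non-degeneracy assumptions on both. We borrow from it the view of a generic map as the normalization of its image.

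### Contribution

We settle the conjecture and locate the boundaries of its three regimes in every dimension (Theorem 2). The main step is a one-sided lifting theorem (Theorem 1), which assumes nothing about the singularities of the second variable. Whitney's embedding theorem would give a generic result with $2n+2$ domains. To reach the optimal number $n+2$, we handle the singularities of the density ratios that no perturbation removes. We deduce that the independence test is generically exact with $n+2$ domains, which means three for a scalar effect. We also give, for any number of domains, a linear model in which the test accepts a direction that admits no BGM.

Section 2 fixes notation, Section 3 states the results, and Section 4 treats examples. The main proofs are in the Appendix.

## 2 Preliminaries

There are $m\ge2$ domains, and we put $k=m-1$. The density of a variable $V$ in domain $i$ is $p^i_V$. "Smooth" means $C^\infty$. A function is *flat* at a point if its Taylor series there is zero.

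**Definition 1** (Jalaldoust et al., 2025). Write $A\overset I=B$ if $A$ and $B$ have the same law in each domain. They are *similar*, written $A\sim B$, if $h(B)\overset I=A$ for some diffeomorphism $h$. Put
$$\Phi_V=\frac{(p^1_V,\dots,p^m_V)}{p^1_V+\dots+p^m_V},\qquad \Psi_V=\Phi_V(V).$$
Let $\tilde Y_x$ have the law of $Y$ given $X=x$ in each domain, and let $\Gamma_{X\to Y}=\Phi_{\tilde Y_X}(Y)$.

The test of Jalaldoust et al. accepts $X\to Y$ when $\Gamma_{X\to Y}$ is independent of $X$ in every domain. We call $A$ and $B$ *equivalent* if $\Psi_A\overset I=\Psi_B$. The conjecture states that equivalent variables are similar. Our counterexamples exclude every differentiable bijection with a differentiable inverse, and our positive results produce smooth diffeomorphisms.

**Definition 2.** A variable $V$ on an open subset of a Euclidean space is *smooth* if all its densities are smooth and positive there. Let $\mu_V$ be its law in domain 1, and put
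$$L_V=\Big(\log\frac{p^2_V}{p^1_V},\dots,\log\frac{p^m_V}{p^1_V}\Big),\qquad \beta_V=(L_V)_*\mu_V .$$

**Lemma 1.** *Smooth variables $A,B$ are equivalent if and only if $\beta_A=\beta_B$. A continuous map $h$ satisfies $h(B)\overset I=A$ if*
$$L_A\circ h=L_B\quad\text{and}\quad h_*\mu_B=\mu_A. \tag{1}$$
*For homeomorphisms, (1) is also necessary.*

*Proof.* The vectors $\Phi_V$ and $L_V$ are related by a fixed bijection, and the law of $L_V(V)$ in domain $i+1$ is $e^{z_i}\beta_V(dz)$. This gives the first claim. The law of $V$ in domain $i+1$ is $e^{(L_V)_i}\mu_V$, which gives the second. Finally, homeomorphisms preserve Radon–Nikodym derivatives, and continuous functions that agree almost everywhere are equal. ∎

Supports of different shape give trivial counterexamples, so we compare variables on the same space $\mathbb R^n$.

**Definition 3.** A smooth variable $A$ on $\mathbb R^n$ is *proper* if $|L_A(y)|\to\infty$ as $|y|\to\infty$. A proper $A$ is *rigid* if every proper variable on $\mathbb R^n$ that is equivalent to $A$ is similar to $A$.

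Properness says that, far in the tails, some domain is negligible relative to another. Rigidity says that the conjecture holds at $A$. We measure the distance between two variables by the largest uniform $C^2$ norm of the differences of their log densities. Properness is an open condition for this distance.

## 3 Identification Results

### 3.1 Obstructions to Similarity

**Proposition 1.** *Let $A$ be smooth on $\mathbb R^n$, and suppose that the maximal rank $r$ of $dL_A$ satisfies $1\le r\le n-2$. Then some smooth $B$ on $\mathbb R^n$ is equivalent but not similar to $A$, and has the same densities as $A$ outside a compact set.*

In words, two spare dimensions allow us to create critical points of $L_A$ whose effects on $\beta_A$ cancel exactly. The second obstruction moves mass between the components of a level set.

**Proposition 2.** *Let $A$ be smooth on $\mathbb R^n$ with $L_A=\iota\circ T$, where $T:\mathbb R^n\to\mathbb R^r$ is smooth and proper and $\iota$ is injective. If $T$ has a regular value whose fiber has at least two components, then the conclusion of Proposition 1 holds.*

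For example, take $T(y)=(|y|^2-1)^2$, densities $p^i_A\propto e^{-iT}$, and the regular value $1/4$. This disproves the conjecture, within the proper variables, for all $n\ge1$ and $m\ge2$.

### 3.2 Sufficient Conditions for Similarity

Injectivity of $L_A$ is not enough for rigidity. Take $m=3$ and give both $A$ and $B$ a first density proportional to $e^{-|y|^4}$ on $\mathbb C=\mathbb R^2$. Let $L_A=y|y|^2+c$ and $L_B=y^3+c$, where $c$ normalizes the other two densities. Rotational symmetry gives $\beta_A=\beta_B$. However, $L_A$ is a homeomorphism and $L_B$ is not injective, so (1) has no bijective solution.

The condition we use instead is modeled on the universal denominators of analytic geometry.

**Definition 4.** A proper variable $A$, with $F=L_A$, *admits denominators* if for every $z\in F(\mathbb R^n)$ there is a smooth function germ $\delta$ at $z$ such that:

1. $\delta\circ F$ is not flat at any point of $F^{-1}(z)$;
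2. for every polynomial $q$ on $\mathbb R^n$ there is a smooth germ $\phi_q$ at $z$ with $(\delta\circ F)\,q=\phi_q\circ F$ near $F^{-1}(z)$.

**Theorem 1.** *Suppose that $A$ on $\mathbb R^n$ admits denominators. Let $B$ be any smooth variable, of any dimension, that is equivalent to $A$. Then there is a unique continuous map $h$ with $L_A\circ h=L_B$. This map is smooth and satisfies $h(B)\overset I=A$.*

*If $B$ is a variable on $\mathbb R^n$, then $h$ is a local diffeomorphism. If in addition $B$ is proper or $n=1$, then $h$ is a diffeomorphism. In particular, $A$ is rigid.*

To express genericity we use a finite-dimensional family of perturbations, as in Hunt et al. (1992). Put $N=(4n+1)^n$ and $w(y)=e^{-|y|^2}$. For a tuple $P=(P_1,\dots,P_k)$ of real polynomials of degree at most $N$, define $A_P$ by
$$p^1_{A_P}=p^1_A,\qquad p^{i+1}_{A_P}\propto p^{i+1}_A\,e^{wP_i}.$$
If $A$ is proper then so is $A_P$, and $A_P\to A$ as $P\to0$.

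**Proposition 3.** *Let $m\ge n+2$. For every proper $A$ on $\mathbb R^n$, the variable $A_P$ admits denominators for Lebesgue-almost every $P$.*

Rigidity can also occur when $L_A$ is far from injective.

**Proposition 4.** *Let $m=n\ge2$. Suppose that, in some smooth global coordinates $(u,v)\in\mathbb R^{n-2}\times\mathbb R^2$, a smooth variable $A$ has $L_A=(u,-g(u,v))$ with $\partial_v^2g\succeq I$. Then $A$ is rigid.*

Together these results give our main theorem.

**Theorem 2.** *Let $n\ge1$ and $m\ge2$, and consider proper variables on $\mathbb R^n$. Some of them are not rigid. Moreover:*

*(a) If $m\le n-1$, none is rigid.*

*(b) If $m\in\{n,n+1\}$, the rigid variables and the non-rigid variables each contain a nonempty open set.*

*(c) If $m\ge n+2$, then for every proper $A$, the variable $A_P$ is rigid for almost every $P$.*

### 3.3 Exactness of the Test

**Corollary 1.** *Let $X$ have a positive density on an open set $\mathcal X$ in each domain, and let each $p^i_{Y|X}$ be smooth and positive on $\mathcal X\times\mathbb R^n$. Suppose that $\tilde Y_{x_0}$ admits denominators for one $x_0$. If $n\ge2$, suppose also that every $\tilde Y_x$ is proper. Then the following are equivalent:*

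1. *$\Gamma_{X\to Y}$ is independent of $X$ in every domain.*
2. *$Y=f(X,E)$ for a domain-invariant BGM $f$, with $E$ independent of $X$ in every domain.*

*In that case $f$ can be chosen smooth in $(x,e)$. The counterfactual maps $f(x',\cdot)\circ f(x,\cdot)^{-1}$ are the same for all BGMs that generate these conditionals.*

In words, with $n+2$ domains a single generic conditional makes the test exact. The vector $X$ may be a whole candidate parent set, and its dimension plays no role.

The number $n+2$ cannot be lowered. For $m\le n+1$, Proposition 2 applies to a nonempty open set of variables $A$, as shown in the proof of Theorem 2. Its proof places each such $A$ in a smooth family of proper conditionals that passes the test and admits no BGM.

## 4 Examples

### 4.1 Gaussian Noise

The threshold already appears for Gaussian variables. The competitor $B$ is not assumed to be Gaussian.

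**Proposition 5.** *Let $m\ge n+1$, and let $A$ be a nondegenerate Gaussian on $\mathbb R^n$ in each domain. Suppose that the quadratic parts of the first $n$ components of $L_A$ have no common zero in $\mathbb C^n\setminus\{0\}$, as holds for almost all covariances. Then $A$ is proper. If $m=n+1$, it is not rigid. If $m\ge n+2$, it admits denominators for almost every value of its mean in domain $n+2$.*

Thus the conjecture fails for scalar Gaussian noise with two different variances, and a generic third Gaussian domain restores it.

### 4.2 A Linear Model That Defeats the Test

No number of domains makes the test exact unconditionally, even for the linear non-Gaussian models of Shimizu et al. (2006). Put
$$p(t)=\frac1{2\pi}\Big(\frac{\sin^2t}{t^2}+\frac{\sin^2(t-1)}{(t-1)^2}\Big),$$
and let $b_1=1$ and $b_i(t)=1+\frac12\cos(2\pi(i-1)t)$ for $2\le i\le m$.

**Proposition 6.** *In domain $i$, let $X$ and $E$ be independent with densities $p$ and $pb_i$, and let $Y=X+E$. The test accepts both $X\to Y$ and $Y\to X$, but there is no BGM from $Y$ to $X$.*

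### 4.3 Limitations

Our results concern population distributions with smooth positive densities. We do not classify all rigid variables in regimes (b) and (c). Exactness also does not exclude data that admit a BGM in both directions.

For $n\ge2$, the properness of $B$ cannot simply be dropped. Let $h$ be the product of the complex error function with the identity of $\mathbb R^{n-2}$. This is a non-injective local diffeomorphism, and it is onto by oddness and Picard's theorem. Cover $\mathbb R^n$ by the positivity sets of bump functions $\chi_j\ge0$, each supported in an open set on which $h$ is injective. Choose $\varepsilon_j>0$ decreasing fast enough that $\omega=\sum_j\varepsilon_j\chi_j$ and $\sigma(a)=\sum_{h(b)=a}\omega(b)$ are smooth. The densities
$$p^i_B=\omega\,|\det dh|\,\big((p^i_A/\sigma)\circ h\big)$$
then satisfy (1). If $A$ admits denominators, uniqueness in Theorem 1 shows that $B\not\sim A$.

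## 5 Conclusion

Equality of the laws of density ratios does not imply similarity in general. For proper variables on $\mathbb R^n$, it does so generically exactly when there are at least $n+2$ domains. From that number on, the independence test generically certifies a bijective mechanism and determines its counterfactuals. A quantitative version of Theorem 1 would be a first step toward finite-sample guarantees.

# Appendix

Unless stated otherwise, we write $F=L_A$, $G=L_B$, $\mu=\mu_A$ and $\nu=\mu_B$.

The first lemma is in the spirit of Joris's theorem (1982) that $f$ is smooth whenever $f^2$ and $f^3$ are; see also Joris and Preissmann (1990). Bounding Taylor coefficients by algebraic identities follows Amemiya and Masuda (1989).

**Lemma 2.** *Let $\delta$ be smooth near $b\in\mathbb R^d$, with finite vanishing order $p\ge0$ at $b$. Let $f$ be a function on $\{\delta\ne0\}$ such that $\delta f^j$ extends smoothly near $b$ for $1\le j\le p+1$. Then $f$ extends smoothly near $b$.*

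*Proof.* Choose a small ball $U$ around $b$ and a nonempty open set of directions $v$ such that $|\partial_v^p\delta|\ge c>0$ on $U$. We may assume that each derivative of each $\delta f^j$, $0\le j\le p+1$, is bounded on $U$.

Fix such a $v$. At a point $y\in U$ with $\delta(y)\ne0$, regard all functions as formal series in $t$ along $y+tv$, and write $f=\sum_l c_l(y)t^l$. We show by induction on $l\ge0$ that $c_l$ is bounded. Put $T=\sum_{i<l}c_it^i$ and $g=(f-T)/t^l$. For $0\le j\le p+1$, the coefficient
$$\gamma_j=[t^p]\,\delta g^j=[t^{p+lj}]\,\delta(f-T)^j$$
is bounded, by the binomial theorem and the induction hypothesis. Since $t^{p+1}$ divides $(g-c_l)^{p+1}$,
$$\sum_{j=0}^{p+1}\binom{p+1}{j}(-c_l)^{p+1-j}\gamma_j=0 .$$
This is a polynomial equation for $c_l$ with bounded coefficients. Its leading coefficient $\pm\gamma_0=\pm\partial_v^p\delta/p!$ is bounded away from zero. Hence $c_l$ is bounded.

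On each segment in $U$ parallel to $v$, the function $\delta$ has at most $p$ zeros, all of finite order. The bounded quotient $f=(\delta f)/\delta$ therefore extends smoothly along the segment. Integrating by parts along these segments shows that the distribution $\partial_v^lf$ belongs to $L^\infty(U)$.

As $v$ ranges over an open set, the operators $\partial_v^l$ span all partial derivatives of order $l$. Thus $f\in W^{l,\infty}(U)$ for every $l$, so $f$ agrees almost everywhere with a smooth function. By continuity they agree on $\{\delta\neq0\}$. ∎

**Lemma 3.** *Let $\mathcal C$ be a countable family of smooth real functions on $\mathbb R^e$, and let $K_s\subset\mathbb R$ be the field generated by their values at $s$. For almost every $\lambda\in\mathbb R^D$,*
$$\operatorname{trdeg}\big(K_s(\lambda)/K_s\big)\ge D-e\qquad\text{for all }s\in\mathbb R^e .$$

*Proof.* Suppose that the inequality fails at $(s,\lambda)$. Then there is a set $I$ of $e+1$ indices such that each $\lambda_i$, $i\in I$, is algebraic over $K_s(\lambda_j:j\notin I)$. Clear denominators in its minimal polynomial. This gives an integer polynomial $E_i$ in $\lambda_i$, the $\lambda_j$ with $j\notin I$, and finitely many members of $\mathcal C$, such that at $(s,\lambda)$
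$$E_i=0,\qquad \partial E_i/\partial\lambda_i\ne0\qquad(i\in I).$$
The matrix $(\partial E_i/\partial\lambda_j)_{i,j\in I}$ is diagonal. These conditions therefore define a submanifold of $\mathbb R^e\times\mathbb R^D$ of dimension $D-1$, whose projection to $\mathbb R^D$ is null. There are only countably many choices of $I$ and $(E_i)$. ∎

For the last lemma, let $n\ge2$ and $H=\mathbb R^{n-2}\times[0,\infty)$. Define $\Pi(u,v)=(u,|v|^2)$ on $\mathbb R^{n-2}\times\mathbb R^2$.

**Lemma 4.** *Let $G=(G',g):\mathbb R^n\to H$ be smooth, proper and onto. Suppose that $G$ is a submersion off $\Sigma=g^{-1}(0)$, and that near each point of $\Sigma$ there are source coordinates in which $G=\Pi$. Then $G=\Pi\circ h$ for a diffeomorphism $h$ of $\mathbb R^n$.*

*Proof.* The set $\mathbb R^n\setminus\Sigma$ is connected, because $\Sigma$ is a closed submanifold of codimension two. By Ehresmann's theorem it is a trivial bundle over the interior of $H$, so its fibers are connected. Two points of $\Sigma$ with the same image would produce two circles in a nearby fiber. Hence the surjective local diffeomorphism $G':\Sigma\to\mathbb R^{n-2}$ is a diffeomorphism.

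The bundle $\ker dG'$ is trivial over $\Sigma\cong\mathbb R^{n-2}$. A neighborhood of $\Sigma$ therefore has coordinates $(u,v)$ with $u=G'$ and $\Sigma=\{v=0\}$. Taylor's formula gives $g=v^\top M(u,v)v$, with $M$ smooth and positive definite near $\Sigma$. Put $h_0=(u,M^{1/2}v)$, so that $\Pi\circ h_0=G$. By properness, there is a continuous function $\varepsilon>0$ such that $h_0$ is a diffeomorphism from $\{g<\varepsilon(G')\}$ onto $\{|v|^2<\varepsilon(u)\}$.

After halving $\varepsilon$, a partition of unity gives a vector field $\zeta$ on $\mathbb R^n$ that satisfies $dG(\zeta)=(0,2g)$ and equals $h_0^*(v\cdot\partial_v)$ on $\{g<\varepsilon(G')\}$. Its flow $\varphi_t$ is complete because $G$ is proper. Put $\kappa_t(u,v)=(u,e^tv)$. For $t\ge0$, the maps $\kappa_t\circ h_0\circ\varphi_{-t}$ are compatible diffeomorphisms from $\{g<e^{2t}\varepsilon(G')\}$ onto $\{|v|^2<e^{2t}\varepsilon(u)\}$. Their union is $h$. ∎

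### Proof of Proposition 1

For a smooth map, the image of the set where the rank is at most $r-1$ has zero $r$-dimensional Hausdorff measure (Federer, 1969, 3.4.3). The image of the rank-$r$ points of $F$ has positive measure. Hence there is a point $a$ such that $F$ has rank $r$ at every point of $F^{-1}(F(a))$.

By the constant rank theorem, there are coordinates $(u,v)\in\mathbb R^{n-2}\times\mathbb R^2$ centered at $a$ in which $F=F(u)$ depends only on $u_1,\dots,u_r$. Replacing $v_2$ by the integral of the density in $v_2$, we may assume that $\mu$ is Lebesgue measure in this chart.

The construction below resembles a symplectic cut (Lerman, 1995). For small $\varepsilon$, choose disks $D_\pm$ with centers $c_\pm$, radius $\sqrt\varepsilon$ and disjoint closures, such that
$$\Omega=\{|u|<\varepsilon\}\times(D_+\cup D_-)$$
is relatively compact in the chart. Put $s(v)=\pm|v-c_\pm|^2$ on $D_\pm$. The map $(u,v)\mapsto(u,s(v))$ sends $\mu|_\Omega$ to $\pi$ times Lebesgue measure on the cylinder $\{|u|<\varepsilon,\ |s|<\varepsilon\}$.

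Let $\theta$ rotate the $(u_1,s)$-plane through an angle that depends smoothly on $|u|^2+s^2$. Take this angle to be $\pi/2$ near the origin and $0$ outside the ball of radius $\varepsilon/2$. Then $\theta$ is a volume-preserving diffeomorphism of the cylinder. Write $\theta'$ for its $u$-component, and define
$$G(u,v)=F\big(\theta'(u,s(v))\big)\ \text{ on }\Omega,\qquad G=F\ \text{ elsewhere}.$$
The map $G$ is smooth and $G_*\mu=F_*\mu$. So the pair $(G,\mu)$ defines probability densities in all domains, and the resulting variable $B$ is equivalent to $A$.

Near $(0,c_+)$ we have $G=F(-|v-c_+|^2,u_2,\dots,u_{n-2})$. At that point, $G$ takes the value $F(a)$ and has rank $r-1$. By the choice of $a$, no diffeomorphism satisfies $F\circ h=G$. ∎

### Proof of Proposition 2

Let $W$ be a small ball around the regular value. By Ehresmann's theorem, $T^{-1}(W)$ has finitely many components $U_1,\dots,U_l$, with $l\ge2$, each of which fibers over $W$. The measure $T_*(\mu|_{U_j})$ has a smooth positive density $\rho_j$ on $W$.

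Choose a bump function $\chi$ in $W$ with integral one. For small $|t|$, define $\mu_t$ by multiplying $\mu$ by $1+t(\chi/\rho_1)\circ T$ on $U_1$ and by $1-t(\chi/\rho_2)\circ T$ on $U_2$. Then $T_*\mu_t=T_*\mu$, so $(F,\mu_t)$ defines a variable $B_t$ equivalent to $A=B_0$.

A similarity between $B_t$ and $B_{t'}$ preserves $T$, and hence permutes the $U_j$. This forces
$$\mu(U_1)+t'\in\{\mu_t(U_1),\dots,\mu_t(U_l)\}.$$
Each $B_t$ is therefore similar to only finitely many $B_{t'}$. ∎

### Proof of Theorem 1

Put $\beta=F_*\mu=G_*\nu$. The closed set $F(\mathbb R^n)$ has full $\beta$-measure and $\nu$ has full support, so $G$ takes its values in $F(\mathbb R^n)$.

*Step 1: a sublevel estimate.* Fix $z\in F(\mathbb R^n)$ and its denominator $\delta$. Non-flatness is an open condition and $F$ is proper. So $z$ has a compact neighborhood $K$ such that, on $F^{-1}(K)$, the function $\delta\circ F$ is nowhere flat and the identities of Definition 4 hold for $q=y_1,\dots,y_n$.

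If $|\eta^{(p)}|\ge c$ on an interval, with $p\ge1$, then $\{|\eta|\le\varepsilon\}$ has length at most $C_p(\varepsilon/c)^{1/p}$ (Carbery et al., 1999). Cover $F^{-1}(K)$ by finitely many balls, on each of which $\delta\circ F$ or one of its higher directional derivatives stays away from zero. Fubini's theorem then gives $C,\alpha>0$ with
$$\beta\big(K\cap\{|\delta|\le\varepsilon\}\big)\le C\varepsilon^\alpha\qquad(0<\varepsilon<1). \tag{2}$$

In particular, $K\cap\{\delta=0\}$ is $\beta$-null. A point of $K\cap\{\delta\ne0\}$ has at most one preimage, whose coordinates are $\phi_{y_i}/\delta$. By a countable covering, all points with several preimages lie in a Borel $\beta$-null set $Z$. Let $h_0(b)=F^{-1}(G(b))$ wherever this preimage is unique. Then $h_0$ is defined $\nu$-almost everywhere, and hence on a dense set.

*Step 2: $\delta\circ G$ is not flat.* Let $B$ have dimension $d$. Fix a point $b$, and apply Step 1 to $z=G(b)$. Suppose that $\delta\circ G$ is flat at $b$. Then for every $M$ we have $|\delta\circ G|\le C_Mt^M$ on the ball of small radius $t$ around $b$. This ball has $\nu$-measure at least $ct^d$, and $G$ maps it into $K$. So (2) gives $ct^d\le C(C_Mt^M)^\alpha$, which fails for small $t$ when $M\alpha>d$.

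*Step 3: smoothness.* Let $p$ be the vanishing order of $\delta\circ G$ at $b$. Shrink $K$ so that the identities of Definition 4 hold on $F^{-1}(K)$ for all $q=y_i^j$ with $j\le p+1$. Near $b$, wherever $\delta\circ G\ne0$, we have
$$(\delta\circ G)\,(h_0)_i^{\,j}=\phi_{y_i^j}\circ G .$$
By Lemma 2, $h_0$ extends from this dense set to a smooth map near $b$. By continuity, the extension satisfies $F\circ h=G$.

Any continuous local solution of $F\circ h=G$ agrees with $h_0$ on a dense set. The local extensions therefore glue to a global smooth solution, and this solution is unique.

*Step 4: the laws.* Let $Q\subset\mathbb R^n$ be compact. The sets $h^{-1}(Q)$ and $G^{-1}(F(Q))$ agree off $G^{-1}(Z)$. The sets $Q$ and $F^{-1}(F(Q))$ agree off $F^{-1}(Z)$. Thus $\nu(h^{-1}(Q))=\beta(F(Q))=\mu(Q)$, and (1) holds.

*Step 5: invertibility.* Let $B$ be a variable on $\mathbb R^n$. If $dh(b)$ were singular, the image of the ball of radius $t$ around $b$ would have $\mu$-measure $o(t^n)$. But $h_*\nu=\mu$ forces this measure to be at least $ct^n$. So $h$ is a local diffeomorphism.

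If $G=F\circ h$ is proper, then $h$ is proper. It is then a covering of $\mathbb R^n$, and hence a diffeomorphism. If $n=1$, then $h$ is strictly monotone, and its image is an interval of full measure, which must be $\mathbb R$. ∎

### Proof of Proposition 3

Definition 4 is unaffected by adding a constant to $F$, so we work with $F=F^0+wP$, where $F^0=L_A$. Write $F'=(F_1,\dots,F_n)$. The component $F_{n+1}$ exists because $k\ge n+1$.

Apply Lemma 3 with $s=(a,a')\in\mathbb R^{2n}$. Let $\mathcal C$ consist of the coordinates of $s$ and all partial derivatives, of order at least zero, of $w$ and $F^0$ at $a$ and at $a'$. Fix a $P$ whose coefficient vector satisfies the conclusion of that lemma. Recall that a point of an algebraic set of dimension $e$ has transcendence degree at most $e$ over a field of definition. We obtain:

> $(*)$ For every $s$, no subtuple of the coefficients of $P$ lies in a complex algebraic set of codimension greater than $2n$ that is defined over the field generated by $K_s$ and the remaining coefficients.

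*Step 1: at each point $a$, the ideal $(F'-F'(a))$ contains a power of the maximal ideal $\mathfrak m$.* This is an explicit form of Tougeron's theorem (1972) that finite germs are general.

Let $J$ be the space of $n$-tuples of complex polynomials of degree at most $N$ with no constant term. Put
$$W=\{f\in J:\ \dim\mathbb C[y]/((f)+\mathfrak m^{N+1})>N\}.$$
This is a rank condition on a matrix that is linear in $f$, so $W$ is an algebraic cone defined over $\mathbb Q$.

Suppose that $f\notin W$. Then one step of the chain $(f)+\mathfrak m^j$, $0\le j\le N+1$, is an equality. Thus $\mathfrak m^j\subset(f)+\mathfrak m^{j+1}$ for some $j\le N$. By Nakayama's lemma, every smooth or formal germ with $N$-jet $f$ generates an ideal containing $\mathfrak m^j$.

To bound the codimension of $W$, let $V\subset J$ be the linear space of tuples $(f_1(y_1),\dots,f_n(y_n))$. If every $f_i$ has order at most $4n+1$, the quotient above has dimension at most $(4n+1)^n=N$. Hence $W\cap V$ has codimension at least $4n+1$ in $V$. Each irreducible component of $W$ contains $0$ and so meets $V$. The dimension inequality for intersections gives $\operatorname{codim}W\ge4n+1$.

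Since $w(a)\ne0$, the $N$-jet of $F'-F'(a)$ at $a$ is a surjective affine function of $(P_1,\dots,P_n)$, defined over $K_{(a,a)}$. By $(*)$, this jet is not in $W$.

*Step 2: a determinant.* Fix $z\in F(\mathbb R^n)$, and let $z'$ consist of its first $n$ coordinates. The fiber $S=F^{-1}(z)$ is compact, and it is discrete by Step 1, so it is finite. For nonempty $S'\subset S$, put
$$R_{S'}=\prod_{a\in S'}\mathbb C[[y-a]].$$
This is an algebra over $\Lambda=\mathbb C[[t_1,\dots,t_n]]$ through $t=F'-z'$. Here smooth functions are identified with their Taylor series.

By Step 1, $t$ is a system of parameters in each factor. The factors are regular local rings, so each is a finite free $\Lambda$-module. By the Chinese remainder theorem, there are monomials $e_1,\dots,e_l$ in $y$ that form a basis of $R_{S'}/(t)$. They then form a $\Lambda$-basis of $R_{S'}$. For $\eta\in R_{S'}$, define $c_{ij}\in\Lambda$ and $\Delta_{S'}(\eta)\in\Lambda$ by
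$$\eta^{i-1}=\sum_jc_{ij}e_j\quad(1\le i\le l),\qquad \Delta_{S'}(\eta)=\det(c_{ij}).$$

After tensoring with $\operatorname{Frac}\Lambda$, the algebra $R_{S'}$ becomes a product of separable field extensions. So there are exactly $l$ homomorphisms of $\Lambda$-algebras $\sigma_1,\dots,\sigma_l$ from $R_{S'}$ to an algebraic closure of $\operatorname{Frac}\Lambda$. Each factors through one factor $\mathbb C[[y-a]]$ and is injective on it. The matrix $(\sigma_i(e_j))$ is invertible. By Vandermonde's formula,
$$\Delta_{S'}(\eta)\ne0\iff \sigma_1(\eta),\dots,\sigma_l(\eta)\text{ are distinct}. \tag{3}$$

*Step 3: $\Delta_S(F_{n+1})\neq0$.* Suppose otherwise. By (3), two distinct homomorphisms agree on $F_{n+1}$. Both factor through $R_{S'}$ for some $S'=\{a,a'\}$, where possibly $a=a'$. Hence $P_{n+1}$ belongs to
$$\mathcal Z=\{Q\in\mathbb C[y]_{\le N}:\ \Delta_{S'}(F^0_{n+1}+wQ)=0\}.$$

Let $K'$ be generated by $K_{(a,a')}$ and the coefficients of $P_1,\dots,P_n$. The monomials $e_j$ remain a basis when $\mathbb C$ is replaced by $K'$ in Step 2. Therefore each Taylor coefficient of this determinant is a polynomial over $K'$ in the coefficients of $Q$, and $\mathcal Z$ is algebraic over $K'$.

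By (3), $\mathcal Z$ is a finite union of affine spaces. Each has direction $\mathcal K\cap\mathbb C[y]_{\le N}$, where for some homomorphisms $\sigma\ne\tau$,
$$\mathcal K=\{Q\in\mathbb C[y]:\sigma(wQ)=\tau(wQ)\}.$$
Since the $e_j$ are monomials, there is an $i$ with $\sigma(y_i)\ne\tau(y_i)$. For $0\ne Q\in\mathcal K$,
$$\sigma(wy_iQ)-\tau(wy_iQ)=\sigma(wQ)\big(\sigma(y_i)-\tau(y_i)\big)\ne0 .$$
Thus $\mathcal K\cap y_i\mathcal K=0$.

Put $\mathcal K_1=\mathcal K\cap\mathbb C[y_i]_{\le N}$. The direct sum $\mathcal K_1\oplus y_i\mathcal K_1$ lies in $\mathbb C[y_i]_{\le N+1}$, so $\dim\mathcal K_1\le(N+2)/2$. Hence $\mathcal K_1$ has codimension at least $N/2$ in $\mathbb C[y_i]_{\le N}$. It follows that $\operatorname{codim}\mathcal Z\ge N/2>2n$, which contradicts $(*)$.

*Step 4: the smooth denominator.* We use Malgrange's preparation theorem in the following form (Golubitsky and Guillemin, 1973, Ch. IV). If $(F'-F'(a))$ has finite codimension in the ring of smooth germs at $a$, then that ring is a finitely generated module over the germs $\phi\circ F'$.

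Apply this at each point of $S$, and take the monomials $e_j$ from Step 2 for $S'=S$. By Nakayama's lemma, every smooth germ along $S$ has the form $\sum_j(\phi_j\circ F')e_j$. In particular,
$$F_{n+1}^{\,i-1}=\sum_j(\tilde c_{ij}\circ F')\,e_j\qquad(1\le i\le l)$$
near $S$, with smooth germs $\tilde c_{ij}$. Put $\delta=\det(\tilde c_{ij})$, regarded as a germ at $z$.

By uniqueness of coordinates in a free module, the Taylor series of $\delta$ is $\Delta_S(F_{n+1})\neq0$. Since $\Lambda$ injects into each factor of $R_S$, the function $\delta\circ F$ is not flat at any point of $S$. By Cramer's rule, each $(\delta\circ F)e_j$ is a smooth function of $(F',F_{n+1})$ near $S$. The same then holds for $(\delta\circ F)q$ for every polynomial $q$. ∎

### Proof of Proposition 4

Strong convexity makes $F$ proper. It also makes $\min_vg(u,v)$ smooth in $u$, with a unique nondegenerate minimizer.

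Let $B$ be proper and equivalent to $A$. Properness, the equation $F_*\mu=G_*\nu$ and condition (1) are all preserved when $F$ and $G$ are composed with the same diffeomorphism of $\mathbb R^k$. Apply $(u,s)\mapsto(u,-s-\min_vg(u,v))$. By the Morse lemma with parameters and Lemma 4, we may then assume that $F=\Pi$.

Now $G_*\nu=\Pi_*\mu$ has a density $\rho$ that is continuous and positive on $H$ and zero elsewhere. In particular, $\rho$ is locally bounded and $G(\mathbb R^n)=H$. Let $\Sigma$ be the critical set of $G$.

*Step 1: the local form at a critical point.* Suppose that $G$ has rank $k-c$ at a point, with $c\ge1$. After translating and permuting the target coordinates, choose centered source coordinates with
$$G(u,v)=(u,\gamma(u,v)),\qquad v\in\mathbb R^{c+1},\quad\gamma\in\mathbb R^c,\quad\partial_v\gamma(0,0)=0 .$$
Fix a small ball $V$ around $v=0$, and write $|\cdot|$ for the Lebesgue measure of a set. Since $\rho$ is locally bounded, for small balls $U$ around $u=0$ and open sets $O$ we have
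$$\int_U|\{v\in V:\gamma(u,v)\in O\}|\,du\le C|U||O| .$$
The integrand is lower semicontinuous by Fatou's lemma. Shrinking $U$ gives $|\{v\in V:\gamma(0,v)\in O\}|\le C|O|$.

Let $Q$ be the quadratic Taylor term of $\gamma(0,\cdot)$. Take $O$ to be the ball of radius $t^2$, and rescale $v$ by $t$. Fatou's lemma yields
$$|\{|Q|<1\}|\le\liminf_{t\to0}C't^{\,c-1}.$$
The left side is positive, so $c=1$. It is also finite, so the quadratic form $Q$ on $\mathbb R^2$ is definite. The Morse lemma with parameters now gives the local form
$$G=(u,\ \psi(u)\pm|v|^2). \tag{4}$$
Hence $\Sigma$ is a closed submanifold of codimension two, and each of its points is isolated in its fiber.

*Step 2: $\Sigma$ is connected.* By properness, the fiber component through a point of $\mathbb R^n\setminus\Sigma$ is a circle. Near each such circle, $G$ is a product projection. Let $\Sigma_1$ be a component of $\Sigma$. The mod 2 linking number of the circle with $\Sigma_1$ is locally constant, and hence constant on the connected set $\mathbb R^n\setminus\Sigma$. By (4), it equals $1$ near $\Sigma_1$ and $0$ near any other component. So there is no other component.

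*Step 3: $\Sigma=G^{-1}(\partial H)$.* Fix $z_0=(u_0,0)$. At each preimage of $z_0$, the last component of $G$ attains its minimum. So the preimages are critical, and by Step 1 they are finite in number.

At each of them $G$ has rank $n-2$, so its first $n-2$ components have independent differentials. Thus (4) holds in the original target coordinates, in the form $(u,\psi_j(u)+|v|^2)$ with $\psi_j\ge0$ and $\psi_j(u_0)=0$. Let $\nu_j$ be the density of $\nu$ in the $j$th chart. By properness, near $z_0$ and off the graphs of the $\psi_j$,
$$\rho(u,s)=\sum_{j:\,\psi_j(u)<s}\ \frac12\int_0^{2\pi}\nu_j\big(u,\sqrt{s-\psi_j(u)}\,e^{\mathrm i\vartheta}\big)\,d\vartheta .$$

If $\psi_j(u)>0$ for some $u$ near $u_0$, then $\rho(u,\cdot)$ jumps upward at $s=\psi_j(u)$. This contradicts the continuity of $\rho$ inside $H$. So every $\psi_j$ vanishes near $u_0$. The nonempty closed set $G^{-1}(\partial H)$ is therefore open in $\Sigma$, and equals $\Sigma$ by Step 2.

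*Step 4: matching the densities.* Lemma 4 now applies to $G$, so we may assume that $G=F=\Pi$. The densities $\mu$ and $\nu$ then have the same average on every circle $\{u=\text{const},\ |v|=\text{const}\}$.

We finish by Moser's method (1965); compare Colin de Verdière and Vey (1979). Let $R_\vartheta$ rotate $v$, with generator $\partial_\vartheta$. Put
$$\eta=\frac1{2\pi}\int_0^{2\pi}\vartheta\,(\mu-\nu)\circ R_\vartheta\,d\vartheta,\qquad \nu_t=\nu+t(\mu-\nu),\qquad \xi_t=-\frac{\eta}{\nu_t}\,\partial_\vartheta .$$
Integration by parts gives $\partial_\vartheta\eta=\mu-\nu$, so $\partial_t\nu_t+\operatorname{div}(\nu_t\xi_t)=0$. The smooth field $\xi_t$ is tangent to the compact fibers of $\Pi$. Its flow therefore exists for $0\le t\le1$, and the time-one map satisfies (1). ∎

### Proof of Theorem 2

Non-rigid variables exist by the example after Proposition 2. Part (a) follows from Proposition 1, since a proper $L_A$ is nonconstant and has rank at most $m-1\le n-2$. Part (c) follows from Proposition 3 and Theorem 1. It remains to construct the open sets in (b).

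*Non-rigid variables for $m\le n+1$.* Take $\mu$ to be standard Gaussian. Up to normalizing constants, let
$$F=\big(y_1,\dots,y_{k-1},-(|y|^2-1)^2\big).$$
This map is proper. The value $z=(0,\dots,0,-1/4)$ is regular, and its fiber consists of two concentric spheres.

Let $\phi$ be uniformly $C^1$-small. Then $\{(t,y):F(y)+t\phi(y)=z\}\to[0,1]$ is a proper submersion, so its fibers are diffeomorphic. Hence $F+\phi$ also has a disconnected regular fiber, and Proposition 2 applies.

*Rigid variables for $m=n+1$.* Take unit-covariance Gaussians whose means are $0$ and the $n$ coordinate vectors. Then $F$ is a translation. Every uniformly $C^1$-close map is a diffeomorphism, and so admits the denominator $\delta=1$.

*Rigid variables for $m=n$.* Take $\mu$ to be standard Gaussian and $F=(u,-|v|^2)$, up to constants. For a uniformly $C^2$-close map, its first $n-2$ components together with $v$ form global coordinates. In these coordinates, its last component differs from $-|v|^2$ by a constant and a $C^2$-small function. Proposition 4 applies. ∎

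### Proof of Corollary 1

That (2) implies (1) is Theorem 1 of Jalaldoust et al. (2025), and also follows from Lemma 1.

Conversely, independence makes $\beta_{\tilde Y_x}$ constant for almost every $x$. By Scheffé's lemma and dominated convergence, this law is weakly continuous in $x$. It is therefore constant everywhere.

Fix a smooth positive density $q$ on $\mathcal X$. The variable with densities $q(x)p^i_{Y|X}(y|x)$ is smooth and equivalent to $A=\tilde Y_{x_0}$. Theorem 1 gives a smooth map $h$ with $L_A(h(x,y))=L_{\tilde Y_x}(y)$.

Now apply Theorem 1 to each $\tilde Y_x$. By uniqueness, $h_x=h(x,\cdot)$ is a diffeomorphism with $h_x(\tilde Y_x)\overset I=A$. Thus $E=h(X,Y)$ is independent of $X$ in every domain, and $f(x,\cdot)=h_x^{-1}$ is a BGM. It is jointly smooth by the inverse function theorem.

Finally, any counterfactual map $g$ from $x$ to $x'$ is a similarity, so $L_{\tilde Y_{x'}}\circ g=L_{\tilde Y_x}$. Uniqueness gives $h_{x'}\circ g=h_x$, which determines $g$. ∎

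### Proof of Proposition 5

The hypothesis gives $|F'(y)|\ge c|y|^2-C$ for $F'=(F_1,\dots,F_n)$, so $A$ is proper. By the Nullstellensatz, the ideal of the quadratic parts contains all forms of large degree. Induction on the degree shows that $\mathbb R[y]$ is a finite module over $\mathbb R[F']$. In particular, the Jacobian determinant of $F'$ is not identically zero.

Let $m=n+1$. By Sard's theorem, the image of $F=F'$ contains a regular value. By Bézout's theorem, this value has $2^n$ complex preimages, counted with multiplicity. The real ones are simple, and the others come in conjugate pairs. So there are at least two real preimages, and Proposition 2 applies.

Let $m\ge n+2$. Distinct embeddings of $\mathbb R(y)$ over $\mathbb R(F')$ into an algebraic closure differ on some $y_i$. The linear part of $F_{n+1}$ is an invertible affine function of the mean in domain $n+2$. So, outside finitely many proper affine subspaces of means, $F_{n+1}$ separates all these embeddings. In that case $\mathbb R(y)=\mathbb R(F)$.

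Choose a common denominator $\delta(F)\ne0$ for the finitely many module generators. Then $\delta(F)\,\mathbb R[y]\subset\mathbb R[F]$. A nonzero polynomial is nowhere flat, so $A$ admits denominators. ∎

### Proof of Proposition 6

The function $p$ is a positive analytic density whose Fourier transform is supported in $[-2,2]$. For each $y$, the transform of $e\mapsto p(e)p(y-e)$ is supported in $[-4,4]$. Both transforms vanish on $2\pi\mathbb Z\setminus\{0\}$. After normalization, both functions therefore become uniform modulo one.

It follows that each $pb_i$ is a density, and that $Y$ has the density $p*p$ in every domain. In the coordinate $e=y-x$, the conditional $\tilde X_y$ has the densities $\rho_yb_i$, where
$$\rho_y(e)=\frac{p(e)\,p(y-e)}{(p*p)(y)} .$$
Hence $\beta_{\tilde X_y}$ is the law of $(\log b_i(U))_{i\ge2}$ with $U$ uniform on $[0,1]$. This law does not depend on $y$, so the test accepts $Y\to X$. It accepts $X\to Y$ because that model is a BGM.

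By (1), a similarity $h$ between two conditionals satisfies $\cos2\pi h(e)=\cos2\pi e$. Since $h$ is monotone, $h(e)=\pm e+j$ for some $j\in\mathbb Z$. The densities $\rho_y$ are pairwise distinct, because an integrable positive function cannot be periodic. Each $\tilde X_y$ is therefore similar to at most countably many others. So no BGM from $Y$ to $X$ exists, even after discarding a null set of values of $Y$. ∎
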